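# RELIABLE AND EFFICIENT ERROR ESTIMATION FOR PIECEWISE CONSTANT CONTROLS UNDER CONFLICTING STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of Poisson's equation on a Lipschitz polygon or polyhedron, with box constraints on the control and a continuous lower bound on the state. We assume that a Slater point exists and that the lower control bound is inactive near the contact set of the state. The upper control bound may be active anywhere, and the multiplier may contain Dirac masses and need not be unique. We prove that the jumps of a piecewise constant discrete control bound its $L_2$-error from above and, locally, from below, up to a data term of second order. For the upper bound, the control mesh has to arise from an arbitrary bisection mesh by a fixed, sufficiently large number of uniform refinements. In addition, the errors due to regularisation and state discretisation have to pass a stopping test, which can always be met. In this setting we also obtain a Céa lemma, a saturation property, and linear convergence at the optimal rate for an adaptive algorithm that steers the regularisation parameter. An example shows that the assumption on the lower control bound cannot be omitted.

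## 1. Introduction

An adaptive method for an optimal control problem repeats the loop

$$\text{SOLVE}\rightarrow\text{ESTIMATE}\rightarrow\text{MARK}\rightarrow\text{REFINE}.$$

The estimator in the second module should be *reliable*, so that the computation does not stop too early, and *efficient*, so that no work is spent on errors that are not there. For pure control constraints this is well understood. We refer to [18] for two-sided bounds, to [14] for quasi-best approximation and to [16] for optimal rates.

Much less is known for pointwise state constraints, whose Lagrange multipliers are measures [5]. Hoppe and Kieweg [17] proved reliability and efficiency of a residual estimator up to data oscillation and a consistency error. Rösch and Wachsmuth [23] gave an upper bound in terms of maximum norm residuals. Without control constraints the problem is a fourth order obstacle problem. Estimators for such problems are studied in [3], and the survey [2] lists convergence and optimality of the resulting methods as open.

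Our starting point is the paper [22] by Rösch, Siebert and Steinig. They derived a reliable bound that covers both discretisation and regularisation, and they proposed a heuristic for adapting the regularisation parameter. They also observed overestimation, and judged an estimator that is both reliable and efficient to be beyond the available techniques.

The main difficulty appears when the two kinds of constraint conflict. A lower bound on the state pushes the control upwards, and an upper bound $b$ on the control holds it back. If $b$ is finite, the control equals $b$ near every atom of the multiplier, so the active sets overlap. In such a region the control does not determine the adjoint state. The error in the multiplier therefore cannot be bounded by the error in the control, and the multiplier may not even be unique.

We prove two-sided bounds in this situation for piecewise constant controls. The estimator consists of the jumps of the discrete control and a data term. It measures the control error alone, and its lower bound is local. The obstacle is merely continuous, the domain may be non-convex, and nothing is assumed about the shape of the contact set.

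The proof never estimates the difference of two multipliers. It uses only that each of them is non-negative, so that every adjoint state is, up to sign and a regular part, superharmonic. This property survives truncation at $b$. It yields a reverse Poincaré inequality, which prevents the continuous control from imitating a jump and the discrete adjoint state from oscillating unnoticed inside the elements. The potential theory involved is classical, compare [15, Chapter 8], and the sign of the multiplier was exploited for regularity purposes in [6].

The results have three restrictions.

- The lower control bound must be inactive near the contact set. This excludes, for instance, the example in [22, Section 6.3.2]. We show that Theorem 3.2 is false without such an assumption.
- The upper bound needs a mildly graded control mesh, as does the $L_2$-theory for Poisson's equation in [11]. We do not compute the required grading explicitly.
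- Regularisation and state discretisation contribute a remainder that we do not claim to be efficient by itself. It is dominated by means of a stopping test, in the spirit of [13]. On convex domains, with finite control bounds and an obstacle in $W^{2,\infty}$, this costs only a logarithmic factor in the number of unknowns.

Section 2 introduces the problems and Section 3 states the results. Section 4 contains the potential theory, Section 5 the error estimates and the counterexample, and Section 6 the adaptive algorithm.

## 2. Problem Setting: Continuous and Discrete Problem

### 2.1. The Continuous Problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded, connected Lipschitz polygon or polyhedron. We write $\|\cdot\|_\omega$ for the norm of $L_2(\omega)$ and drop the index if $\omega=\Omega$. Let $S$ be the solution operator of $-\Delta$ with zero boundary values. By [25], $S$ maps $L_2(\Omega)$ boundedly into $C^{0,\alpha}(\bar\Omega)$ for some $\alpha>0$. Through $(Sm,g)=\langle m,Sg\rangle$ it maps finite measures boundedly into $W^{1,4/3}_0(\Omega)\subset L_2(\Omega)$, and it preserves positivity.

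The data are $\nu>0$, $y_d\in L_2(\Omega)$, constants $-\infty\le a<b\le\infty$, and $y_c\in C(\bar\Omega)$ with $y_c<0$ on $\partial\Omega$. The problem reads

$$(P)\qquad \min_{u\in L_2(\Omega)} f(u):=\tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{s.t.}\quad a\le u\le b,\quad Su\ge y_c .$$

Throughout, we assume that there are constants $u_s\in[a,b]\cap\mathbb R$ and $\tau>0$ with

$$Su_s\ge y_c+\tau\quad\text{in }\bar\Omega. \tag{2.1}$$

This is the usual Slater condition. Indeed, if any admissible Slater point exists, the maximum principle allows us to take $u_s=b$, or a large constant if $b=\infty$.

Let $\bar u$ be the unique solution, $\bar y=S\bar u$ its state, and $\mathcal A:=\{\bar y=y_c\}$ the contact set, which is compact in $\Omega$. Put $\Pi(s):=\max(a,\min(s,b))$. By convex duality, compare [5], there is a measure $\bar\mu\ge0$ supported in $\mathcal A$ such that

$$\bar u=\Pi(\bar q),\qquad \bar q:=\nu^{-1}S(\bar\mu+y_d-\bar y). \tag{2.2}$$

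We extend adjoint states by $0$ and controls by $u_0:=\Pi(0)$ outside $\Omega$.

### 2.2. The Discrete Problems

Let $\mathcal T_0$ be a conforming triangulation satisfying the matching condition of [26]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. These meshes are uniformly shape regular, and the uniform refinements of $\mathcal T_0$ belong to $\mathbb T$. We set $h_T:=|T|^{1/d}$ and denote by $\omega_T$ the union of the elements touching $T$.

For $\mathcal T\in\mathbb T$ and $n\ge0$, let $\mathcal T^n$ be the partition obtained by $dn$ uniform bisections of every element. It may have hanging nodes. Its elements $t\subset T$ satisfy $h_t=2^{-n}h_T$. Let $\mathbb U(\mathcal T^n)$ be the space of piecewise constants on $\mathcal T^n$, and let $\pi$ be the $L_2$-projection onto it.

The **semi-discrete solution** $\bar U$ solves $(P)$ with $L_2(\Omega)$ replaced by $\mathbb U(\mathcal T^n)$. Since $u_s\in\mathbb U(\mathcal T^n)$, there is a measure $\bar M\ge0$ supported in $\{S\bar U=y_c\}$ with

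$$\bar U=\Pi(\pi\bar Q),\qquad \bar Q:=\nu^{-1}S(\bar M+y_d-S\bar U). \tag{2.3}$$

As $\bar U$ minimises the Lagrangian, we have $f(\bar U)\le f(u_s)-\tau\bar M(\Omega)$. The same argument applies to $\bar u$. Hence, for every choice of multipliers,

$$\bar\mu(\Omega),\ \bar M(\Omega)\le\Lambda:=f(u_s)/\tau,\qquad \|\bar u\|^2,\ \|\bar U\|^2\le 2f(u_s)/\nu. \tag{2.4}$$

For the **discrete regularised problem**, let $S_h$ be the Galerkin solution operator for continuous piecewise linear elements on a conforming *state mesh*. This mesh may differ from $\mathcal T$. For a vertex $z$, let $w_z$ be the integral of its hat function. We use the virtual control regularisation [19, 22] with a lumped mass matrix. After elimination of the virtual control it reads

$$(P_h^\varepsilon)\qquad\min_{\substack{U\in\mathbb U(\mathcal T^n)\\ a\le U\le b}}\ \tfrac12\|S_hU-y_d\|^2+\tfrac\nu2\|U\|^2+\frac1{2\varepsilon^3}\sum_z w_z\big((y_c-S_hU)^+(z)\big)^2 .$$

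Let $U_h^\varepsilon$ be its solution and $Y:=S_hU_h^\varepsilon$. Let $\Theta\geq 0$ be the measure with mass $\varepsilon^{-3}w_z(y_c-Y)^+(z)$ at each vertex $z$. Then

$$U_h^\varepsilon=\Pi(\pi Q_h),\qquad Q_h:=\nu^{-1}S_h(\Theta+y_d-Y). \tag{2.5}$$

## 3. Statement of the Main Results

**Assumption 3.1** (lower control bound). *Either $a=-\infty$, or the essential infimum of $\bar u$ over some neighbourhood of $\mathcal A$ is larger than $a$.*

No condition is imposed on the set $\{\bar u=b\}$.

We write $A\lesssim B$ if $A\le CB$ with a constant depending only on $(P)$ and $\mathcal T_0$. In particular, $C$ does not depend on $\mathcal T$, $n$, $\varepsilon$, the state mesh or the choice of multipliers. In $\lesssim_n$ and $\simeq_n$ the constants may also depend on $n$. We fix

$$\kappa:=1-d/4>0.$$

For $V\in\mathbb U(\mathcal T^n)$, let $[\![V]\!]$ denote its jump, which on $\partial\Omega$ is $V-u_0$. For $T\in\mathcal T$ we define

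$$\eta_n^2(V,T):=\sum_{t\in\mathcal T^n,\ t\subset T}h_t\,\|[\![V]\!]\|^2_{L_2(\partial t)},\qquad \operatorname{osc}(T):=h_T^2\,\|1+|y_d|\|_T,$$

and $\mathcal E_n^2(V,T):=\eta_n^2(V,T)+\operatorname{osc}^2(T)$. For a set of elements the squares are summed, and we omit the argument if the set is $\mathcal T$. The term $\operatorname{osc}$ is of second order, whereas the error of a piecewise constant approximation is of first order.

**Theorem 3.2** (two-sided bound and Céa lemma). *Let Assumption 3.1 hold.*

*(i) For all $\mathcal T\in\mathbb T$, $n\ge0$, $V\in\mathbb U(\mathcal T^n)$ and $T\in\mathcal T$,*

$$\eta_n(V,T)\lesssim\|\bar u-V\|_{\omega_T}+\operatorname{osc}(\omega_T). \tag{3.1}$$

*(ii) There is $n_0$, depending only on $(P)$ and $\mathcal T_0$, such that for all $n\ge n_0$ and all $\mathcal T\in\mathbb T$,*

$$\begin{aligned}\mathcal E_n(\bar U)&\simeq_n\|\bar u-\bar U\|+\operatorname{osc}\ \simeq_n\min_{V\in\mathbb U(\mathcal T^n)}\|\bar u-V\|+\operatorname{osc}\\ &\simeq_n\big(f(\bar U)-f(\bar u)\big)^{1/2}+\operatorname{osc}.\end{aligned} \tag{3.2}$$

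For $(P_h^\varepsilon)$ we need the two linear errors

$$e_y:=(S-S_h)U_h^\varepsilon,\qquad e_q:=\nu^{-1}(S-S_h)(\Theta+y_d-Y),$$

and the nodal violation $\beta:=\max_z(y_c-Y)^+(z)$. We set $\delta^2:=\delta_{\rm reg}^2+\delta_{\rm lin}^2$, where $\delta_{\rm reg}^2:=2\Lambda\beta/\nu$ and

$$\begin{aligned}\delta_{\rm lin}^2:={}&\min\big\{\|e_q\|^2,\ 2(b-a)\|e_q\|_{L_1(\Omega)}\big\}+\frac1{2\nu}\|e_y\|^2\\&+\frac2\nu\langle\Theta,|e_y|\rangle+\frac{2\Lambda}\nu\|(y_c-Y-\beta-e_y)^+\|_{L_\infty(\Omega)}.\end{aligned}$$

The second entry of the minimum is omitted if $b-a=\infty$. The last norm is at most $\|y_c-I_hy_c\|_{L_\infty}+\|e_y\|_{L_\infty}$, where $I_h$ is the Lagrange interpolant. As in [22], $e_y$ and $e_q$ are Galerkin errors for Poisson problems with known right-hand sides. They can be bounded a priori or by linear estimators, see [20, 8] for the maximum norm.

**Theorem 3.3** (estimator for the discrete regularised problem). *Let Assumption 3.1 hold and let $n\ge n_0$. For every $\mathcal T\in\mathbb T$, every state mesh and every $\varepsilon>0$,*

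$$\|\bar u-U_h^\varepsilon\|\lesssim_n\mathcal E_n(U_h^\varepsilon)+\delta,$$

*and (3.1) holds with $V=U_h^\varepsilon$. If the stopping test*

$$\delta\le\lambda\,\mathcal E_n(U_h^\varepsilon) \tag{3.3}$$

*is satisfied for some $\lambda\le1$, then $\|\bar u-U_h^\varepsilon\|+\operatorname{osc}\simeq_n\mathcal E_n(U_h^\varepsilon)$.*

The next theorem applies to any piecewise constant function on any mesh in $\mathbb T$, however it was computed. In particular, it covers the fully discrete control of [22] for every value of its regularisation parameter. The price is an auxiliary problem $(P_h^\varepsilon)$ on $\mathcal T^n$.

**Theorem 3.4** (saturation and two-level estimator). *Let Assumption 3.1 hold, and let $\mathcal T\in\mathbb T$, $V\in\mathbb U(\mathcal T)$ and $n\ge n_0$. Let $U_h^\varepsilon\in\mathbb U(\mathcal T^n)$ solve $(P_h^\varepsilon)$ with $\delta\le2^{-\kappa n}\mathcal E_0(V)$. Then*

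$$\Big|\,\|\bar u-V\|-\|U_h^\varepsilon-V\|\,\Big|\le\|\bar u-U_h^\varepsilon\|\lesssim2^{-\kappa n}\big(\|\bar u-V\|+\operatorname{osc}\big).$$

Up to $\operatorname{osc}$, the effectivity of $\|U_h^\varepsilon-V\|$ thus tends to one as $n$ grows, uniformly over all meshes. For Poisson's equation, a saturation property up to oscillation was proved in [12].

**Theorem 3.5** (adaptive algorithm). *Let Assumption 3.1 hold. Run the algorithm of Section 6 with $n\ge n_0$, any marking parameter $\theta\in(0,1)$, and $0<\lambda\le\lambda_0(\theta)$. Then every call of SOLVE terminates. Let $\mathcal T_k$, $U_k$ and $E_k$ be the mesh, the control and the estimator in step $k$. With constants that may also depend on the input of the algorithm, there is $\rho<1$ such that*

$$E_{k+i}\lesssim\rho^iE_k,\qquad\|\bar u-U_k\|\lesssim E_k\lesssim(\#\mathcal T_k)^{-1/d}\qquad(k,i\ge0). \tag{3.4}$$

*If $\bar u$ is not constant, then $\|\bar u-V\|\gtrsim(\#\mathcal T)^{-1/d}$ for all $\mathcal T\in\mathbb T$ and $V\in\mathbb U(\mathcal T^n)$. In this case the rate is optimal and $E_k\simeq\|\bar u-U_k\|$.*

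*If $\Omega$ is convex, $a$ and $b$ are finite and $y_c\in W^{2,\infty}(\Omega)$, put $L_k:=1+|\log E_k|$. Then the state mesh in step $k$ has $\lesssim(L_k/E_k)^d$ elements, and $\varepsilon_k^3\gtrsim E_k^{d+2}L_k^{-d}$.*

## 4. Estimating the Duality Gap

For a function $q$ and a simplex $t\subset\bar\Omega$, we define the local gap

$$G(q,t):=\min_{c\in[a,b]}\|q-c\|_t^2-\|q-\Pi(q)\|_t^2,$$

and we put $G(q):=\sum_{t\in\mathcal T^n}G(q,t)$. The minimum is attained at $\Pi(q_t)$, where $q_t$ is the mean of $q$ over $t$. We have

$$\|\Pi(q)-\Pi(q_t)\|_t^2\le G(q,t)\le\|q-q_t\|_t^2. \tag{4.1}$$

The first inequality is the projection inequality. For the second, note that the minimum equals $\|q-q_t\|_t^2+|t|\operatorname{dist}(q_t,[a,b])^2$, and apply Jensen's inequality.

**Definition 4.1.** Let $C_0,r_0>0$. The class $\mathcal Q$ consists of all functions $q=S(m+g)$ such that

- $m\ge0$ is a measure with $m(\Omega)\le C_0$, and $|g|\le C_0(1+|y_d|)$;
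- the set $D:=\{x\in\mathbb R^d:\operatorname{dist}(x,\operatorname{supp}m)<r_0\}$ lies in $\Omega$, and $q\ge a$ a.e. in $D$.

We extend $g$ by zero. In this section constants may depend on $C_0$ and $r_0$, which are fixed in Lemma 5.2. There are three steps:

1. Control a supersolution by its truncation from above, Lemma 4.2.
2. Deduce a reverse Poincaré inequality for $\Pi(q)$ up to the boundary, Lemma 4.3.
3. Apply this inequality on two scales, Theorem 4.4.

For a ball $B$, we denote by $\ell B$ the concentric ball with $\ell$ times the radius. On a ball of radius $R$, the Sobolev–Poincaré inequality reads

$$\min_{c\in\mathbb R}\|v-c\|_B\lesssim R^\kappa\|\nabla v\|_{L_{4/3}(B)}. \tag{4.2}$$

It also holds on elements and patches, with $R$ replaced by the local mesh size.

**Lemma 4.2.** *Let $B$ be a ball of radius $R$, and let $q\in W^{1,4/3}(5B)$ satisfy $-\Delta q\ge g$ in $5B$ with $g\in L_2(5B)$. Then either $q\ge b$ a.e. in $B$, or*

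$$R^\kappa\|\nabla q\|_{L_{4/3}(B)}\le C\big(\|\min(q,b)-c\|_{5B}+R^2\|g\|_{5B}\big)\quad\text{for all }c\in\mathbb R.$$

*The constant depends only on $d$.*

*Proof.* By scaling we may take $R=1$. Let $e$ denote the bracket on the right. Let $r\in H_0^1(5B)$ solve $-\Delta r=g$. Since $d\le3$, we have $\|r\|_{L_\infty}+\|\nabla r\|_{5B}\le Ce$.

The functions $v:=q-r$ and $\min(v,b)$ are superharmonic, and $\|\min(v,b)-c\|_{5B}\le Ce$. The mean value inequality on unit balls gives

$$v\ge\min(v,b)\ge c-C_1e\quad\text{in }4B.$$

Thus $w:=v-c+C_1e$ is non-negative and superharmonic in $4B$.

Suppose that $k:=\operatorname{ess\,inf}_Bq<b$. Then $\min(q,b)\ge k$ in $B$, and hence $k\le c+Ce$. It follows that $\operatorname{ess\,inf}_Bw\le Ce$. For $x\in B$, the ball of radius $3$ around $x$ contains $2B$ and lies in $4B$. The mean value inequality on these balls yields

$$\|w\|_{L_1(2B)}\le C\operatorname*{ess\,inf}_Bw\le Ce.$$

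Testing the measure $-\Delta w\ge0$ with a cut-off function shows that its restriction $\sigma$ to $\frac32B$ has mass at most $Ce$. The fundamental solution $\Gamma$ belongs to $W^{1,4/3}_{\rm loc}$, because $4/3<d/(d-1)$. Therefore $\|\Gamma*\sigma\|_{W^{1,4/3}(2B)}\le Ce$.

The function $w-\Gamma*\sigma$ is harmonic in $\frac32B$ with $L_1$-norm at most $Ce$. Its gradient is therefore bounded by $Ce$ in $B$. Since $\nabla q=\nabla w+\nabla r$, the claim follows. □

**Lemma 4.3** (reverse Poincaré inequality). *There is $R_0>0$ with the following property. Let $q\in\mathcal Q$ and $u=\Pi(q)$, and let $B\subset\mathbb R^d$ be a ball of radius $R\le R_0$. Put*

$$e(B):=\min_{c\in\mathbb R}\|u-c\|_{6B}+R^2\|g\|_{6B}.$$

*Then $R^\kappa\|\nabla u\|_{L_{4/3}(B)}\lesssim e(B)$, and $G(q,t)\lesssim e(B)^2$ for every simplex $t\subset B\cap\bar\Omega$.*

*Proof.* At distance more than $r_0/4$ from $\operatorname{supp}m$, the function $Sm$ is harmonic and uniformly bounded, and it vanishes on $\partial\Omega$. By the interior and boundary estimates in [15, Chapter 8], the functions $q\in\mathcal Q$ are therefore uniformly Hölder continuous on

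$$F:=\{x\in\bar\Omega:\operatorname{dist}(x,\operatorname{supp}m)\ge r_0/2\}.$$

They are also of class $H^1$ there. Let $\vartheta$ be the smallest non-zero number among $1,|a|,|b|,b-a$. Choose $R_0\le r_0/24$ such that $q$ oscillates by less than $\vartheta$ on subsets of $F$ of diameter at most $12R_0$. We may assume that $B$ meets $\Omega$.

*Case 1: $5B\subset D$.* Here $u=\min(q,b)$ in $5B$, and Lemma 4.2 applies. If $q\ge b$ in $B$, then $\nabla u=0$ in $B$ and $G(q,t)=0$. Otherwise both claims follow from $|\nabla u|\le|\nabla q|$, (4.1) and (4.2).

*Case 2: $5B\subset\Omega$ and $5B\not\subset D$.* Then $5B\subset F$ and $-\Delta q=g$ in $5B$. As $q$ oscillates by less than $b-a$, either $q\ge a$ throughout $5B$ or $q\le b$ throughout $5B$. In the first situation we argue as in Case 1. In the second we apply the same argument to $-q$ with the upper bound $-a$.

*Case 3: $5B\not\subset\Omega$.* Then $5B$ contains a point of $\partial\Omega$. Hence $6B\cap\bar\Omega\subset F$ and $|q|<\vartheta$ in $6B$. If $0\notin[a,b]$, then $q$ stays on one side of $[a,b]$, so $u$ is constant in $6B$ and $G(q,t)=0$.

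Otherwise $u_0=0$, and in $6B$ the function $u$ is one of $q$, $\max(q,0)$ and $\min(q,0)$. Since $\Omega$ is Lipschitz, $|6B\setminus\Omega|\gtrsim R^d$. As $u$ vanishes on this set, $\|u\|_{6B}\lesssim e(B)$. Test $-\Delta q=g$ with $\zeta^2u$, where $\zeta$ is a cut-off function between $B$ and $2B$. Using $\nabla q\cdot\nabla u=|\nabla u|^2$ and $u\nabla q=u\nabla u$, we obtain

$$R^\kappa\|\nabla u\|_{L_{4/3}(B)}\lesssim R\|\nabla u\|_B\lesssim\|u\|_{2B}+R^2\|g\|_{2B}\lesssim e(B).$$

Finally, the choice $c=0$ gives $G(q,t)\le\|q\|_t^2-\|q-u\|_t^2=\|u\|_t^2$. □

For $T\in\mathcal T$, let $N_T:=\{x\in\mathbb R^d:\operatorname{dist}(x,T)<c_1h_T\}$. By shape regularity and the Lipschitz property of $\Omega$, we can fix $c_1>0$ such that, for all meshes in $\mathbb T$,

- $c_1h_T\le R_0$ and $N_T\cap\Omega\subset\omega_T$;
- $N_T\subset\Omega$ unless $T$ touches $\partial\Omega$.

For controls extended by $u_0$, we define

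$$|v|_{\mathcal T}^2:=\sum_{T\in\mathcal T}\min_{c\in\mathbb R}\|v-c\|^2_{N_T}.$$

The finite overlap of the patches gives

$$\big||v|_{\mathcal T}-|w|_{\mathcal T}\big|\lesssim\|v-w\|. \tag{4.3}$$

**Theorem 4.4.** *There is $n_1$ such that for all $n\ge n_1$, $\mathcal T\in\mathbb T$ and $q\in\mathcal Q$,*

$$G(q)^{1/2}\lesssim2^{-\kappa n}\big(|\Pi(q)|_{\mathcal T}+\operatorname{osc}\big).$$

*Proof.* Put $u=\Pi(q)$, fix $T\in\mathcal T$, and let $N_T'$ be the $c_1h_T/2$-neighbourhood of $T$. For $t\in\mathcal T^n$ with $t\subset T$, let $B_t$ be the ball of radius $\operatorname{diam}t$ around the barycentre of $t$. The balls $6B_t$ have bounded overlap, and they lie in $N_T'$ if $n_1$ is large enough.

We use the second claim of Lemma 4.3, then (4.2) on $6B_t$, and then the embedding $\ell_{4/3}\subset\ell_2$. This gives

$$\sum_{t\subset T}G(q,t)\lesssim2^{-2\kappa n}h_T^{2\kappa}\|\nabla u\|^2_{L_{4/3}(N_T')}+2^{-4n}h_T^4\|g\|^2_{N_T}.$$

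Now cover $N_T'$ by a bounded number of balls $B$ of radius $c_1h_T/12$ with centres in $N_T'$. Then $6B\subset N_T$, and the first claim of Lemma 4.3 yields

$$h_T^\kappa\|\nabla u\|_{L_{4/3}(N_T')}\lesssim\min_c\|u-c\|_{N_T}+h_T^2\|g\|_{N_T}.$$

Since $h_T^2\|g\|_{N_T}\lesssim\operatorname{osc}(\omega_T)$, summation over $T$ completes the proof. □

## 5. Estimating $\|\bar u-U_h^\varepsilon\|$

We proceed as follows:

1. Bound the semi-discrete error by the gap, Lemma 5.1.
2. Show that the continuous and semi-discrete adjoint states lie in one class $\mathcal Q$, Lemma 5.2.
3. Relate the jumps to $|\cdot|_{\mathcal T}$ and to the error, Lemma 5.3.
4. Estimate the effect of regularisation and state discretisation, Lemma 5.4.

The first step is a duality argument of a familiar type, compare [21]. It does not use Assumption 3.1.

**Lemma 5.1.** *We have*

$$\|\bar u-\bar U\|^2\le\tfrac2\nu\big(f(\bar U)-f(\bar u)\big)\le G(\bar Q),\qquad\|\Pi(\bar Q)-\bar U\|^2\le G(\bar Q).$$

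*Proof.* The first inequality follows from strong convexity, because $\bar U$ is feasible for $(P)$. The last one is (4.1). By (2.3), the gradient of $f$ at $\bar U$ is $\nu(\bar U-\bar Q)+S\bar M$. Moreover, $(S\bar M,\bar u-\bar U)=\langle\bar M,\bar y-y_c\rangle\ge0$. Hence

$$\begin{aligned}\tfrac2\nu\big(f(\bar u)-f(\bar U)\big)&\ge2(\bar U-\bar Q,\bar u-\bar U)+\|\bar u-\bar U\|^2\\&=\|\bar u-\bar Q\|^2-\|\bar U-\bar Q\|^2\ \ge\ -G(\bar Q).\qquad\square\end{aligned}$$

**Lemma 5.2.** *Under Assumption 3.1 there are $C_0$, $r_0$ and $n_2$ such that $\bar q\in\mathcal Q$, and $\bar Q\in\mathcal Q$ for all $\mathcal T\in\mathbb T$ and $n\ge n_2$. This holds for every choice of multipliers.*

*Proof.* The constant $C_0$ is provided by (2.4). Let $\mathcal A_r$ denote the open $r$-neighbourhood of $\mathcal A$. Choose $r_0$ and $\gamma>0$ such that $\mathcal A_{3r_0}\subset\Omega$ and, if $a$ is finite, $\bar u\ge a+2\gamma$ a.e. in $\mathcal A_{3r_0}$. Then $\bar q\in\mathcal Q$.

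The functions $\bar Q$ are uniformly bounded in $W^{1,4/3}(\Omega)$. By (4.1) and (4.2), $G(\bar Q)^{1/2}\lesssim2^{-\kappa n}$. Lemma 5.1 therefore gives

$$\|\bar u-\bar U\|+\|\bar u-\Pi(\bar Q)\|\lesssim2^{-\kappa n}. \tag{5.1}$$

In particular, $\|S\bar U-\bar y\|_{L_\infty}\lesssim 2^{-\kappa n}$. Since $\bar y-y_c$ has a positive minimum on $\bar\Omega\setminus\mathcal A_{r_0}$, we obtain $\operatorname{supp}\bar M\subset\mathcal A_{r_0}$ for large $n$.

It remains to show that $\bar Q\ge a$ in $\mathcal A_{2r_0}$ if $a$ is finite. The function $\bar Q$ is the sum of a non-negative superharmonic function and a function that is uniformly bounded in $C^{0,\alpha}(\bar\Omega)$. Thus $\bar Q\ge-C$. By (5.1) and Chebyshev's inequality, $\bar Q\ge a+\gamma$ in $\mathcal A_{3r_0}$ outside a set of measure $\lesssim2^{-2\kappa n}$. For $r\le r_0$ and a.e. $x\in\mathcal A_{2r_0}$, the mean value inequality yields

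$$\bar Q(x)\ge\frac1{|B_r|}\int_{B_r(x)}\bar Q-Cr^\alpha\ge a+\gamma-Cr^{-d}2^{-2\kappa n}-Cr^\alpha.$$

We first choose $r$ small and then $n_2$ large. □

**Lemma 5.3.** *Let Assumption 3.1 hold and let $V,W\in\mathbb U(\mathcal T^n)$. Then (3.1) holds. Moreover, with a constant $C_s\ge1$ depending only on $\mathcal T_0$,*

$$|\mathcal E_n(V,\mathcal M)-\mathcal E_n(W,\mathcal M)|\le C_s\|V-W\|\quad\text{for all }\mathcal M\subset\mathcal T, \tag{5.2}$$

$$|V|_{\mathcal T}\lesssim_n\eta_n(V). \tag{5.3}$$

*Proof.* Estimate (5.2) follows from the triangle inequality and $h_t|\partial t|\lesssim|t|$, since neighbouring elements have comparable size.

Fix $T\in\mathcal T$. Let $\mathcal T_*$ be the uniform refinement of $\mathcal T_0$ whose generation is the largest one occurring in $\mathcal T^n$ within $\omega_T$. It is conforming and its mesh size is $\simeq2^{-n}h_T$. The function $V$ is constant on each of its elements in $\omega_T$.

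Any two of these elements are joined by a chain through common faces, whose length is bounded in terms of $n$. If $T$ touches $\partial\Omega$, one of them has a face on $\partial\Omega$. Summing jumps along such chains bounds the oscillation of $V$ on $N_T$. This proves (5.3).

For (3.1), let $E\subset T$ be a face of $\mathcal T_*$. Let $V_\pm$ be the values of $V$ on its two sides, and put $J:=|V_+-V_-|$. Let $B$ be the ball of radius $R=c\,2^{-n}h_T$ around the barycentre of $E$. We fix $c$ so small that $R\le R_0$, that $6B\cap\Omega\subset\omega_T$, and that $V=V_\pm$ on the two halves of $6B$.

For $0<s\le\frac12$, let $Z_\pm\subset B$ be the two cylinders of height $sR$ over the disc $E\cap\frac12B$. Let $u_\pm$ be the means of $\bar u$ over them. Then

$$R^{d/2}|u_\pm-V_\pm|\lesssim s^{-1/2}\|\bar u-V\|_B.$$

Integration along the normal of $E$ and Hölder's inequality give

$$R^{d/2}|u_+-u_-|\lesssim R^{1-d/2}\|\nabla\bar u\|_{L_1(Z_+\cup Z_-)}\lesssim s^{1/4}R^\kappa\|\nabla\bar u\|_{L_{4/3}(B)}.$$

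We now apply Lemma 4.3 to $\bar q$, taking the constant $V_+$ in $e(B)$. Altogether,

$$R^{d/2}J\le Cs^{-1/2}\|\bar u-V\|_{6B}+Cs^{1/4}\big(R^{d/2}J+R^2\|g\|_{6B}\big).$$

For a fixed small $s$, the term containing $J$ on the right can be absorbed. The balls $6B$ have bounded overlap, so squaring and summing over $E$ proves (3.1). □

In the last step, the multiplier terms are bounded by maximum norms, as in [10, 23].

**Lemma 5.4.** *We have $\|U_h^\varepsilon-\bar U\|\le\delta$.*

*Proof.* Put $W:=U_h^\varepsilon-\bar U$ and $w:=SW$. The projection formulae (2.3) and (2.5) give $\|W\|^2\le(Q_h-\bar Q,W)$. Since $S\bar U-Y=e_y-w$, this reads

$$\|W\|^2\le-(e_q,W)+\nu^{-1}\big[(e_y-w,w)+\langle\Theta,w\rangle-\langle\bar M,w\rangle\big].$$

Young's inequality and $|W|\le b-a$ give

$$|(e_q,W)|\le\tfrac12\|W\|^2+\tfrac12\min\{\|e_q\|^2,2(b-a)\|e_q\|_{L_1}\},\qquad(e_y-w,w)\le\tfrac14\|e_y\|^2.$$

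We have $S\bar U\ge y_c$ everywhere and $Y\le y_c$ on $\operatorname{supp}\Theta$. Hence $\langle\Theta,w\rangle\le\langle\Theta,|e_y|\rangle$. Finally, $S\bar U=y_c$ on $\operatorname{supp}\bar M$, and so

$$-\langle\bar M,w\rangle=\langle\bar M,y_c-Y-e_y\rangle\le\Lambda\big(\beta+\|(y_c-Y-\beta-e_y)^+\|_{L_\infty}\big).$$

Together these estimates give $\frac12\|W\|^2\le\frac12\delta^2$. □

### 5.1. Proof of Theorem 3.2

Part (i) is contained in Lemma 5.3. For part (ii), let $n\ge\max(n_1,n_2)$ and let $v\in\{\bar u,\bar U\}$. By Lemma 5.1, $\|\Pi(\bar Q)-v\|\le2G(\bar Q)^{1/2}$. Theorem 4.4, Lemma 5.2 and (4.3) yield

$$G(\bar Q)^{1/2}\le C2^{-\kappa n}\big(|v|_{\mathcal T}+G(\bar Q)^{1/2}+\operatorname{osc}\big),$$

with $C$ independent of $n$. Choose $n_0\ge\max(n_1,n_2)$ with $C2^{-\kappa n_0}\le\frac12$. For $n\ge n_0$ we obtain

$$G(\bar Q)^{1/2}\lesssim2^{-\kappa n}\big(\min\{|\bar u|_{\mathcal T},|\bar U|_{\mathcal T}\}+\operatorname{osc}\big). \tag{5.4}$$

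Using $|\bar U|_{\mathcal T}$ in (5.4), together with Lemma 5.1, (5.3) and (3.1), we find

$$\|\bar u-\bar U\|\lesssim\big(f(\bar U)-f(\bar u)\big)^{1/2}\lesssim_n\mathcal E_n(\bar U)\lesssim\|\bar u-\bar U\|+\operatorname{osc}.$$

For any $n\geq 0$ and $V\in\mathbb U(\mathcal T^n)$, the estimates (4.3), (5.3) and (3.1) give

$$|\bar u|_{\mathcal T}\lesssim\|\bar u-V\|+|V|_{\mathcal T}\lesssim_n\|\bar u-V\|+\operatorname{osc}. \tag{5.5}$$

Inserting this into (5.4) shows that $\|\bar u-\bar U\|\lesssim_n\|\bar u-V\|+\operatorname{osc}$. This completes the proof of (3.2). □

### 5.2. Proof of Theorems 3.3 and 3.4

By Lemma 5.4, (3.2) and (5.2),

$$\|\bar u-U_h^\varepsilon\|\le\|\bar u-\bar U\|+\delta\lesssim_n\mathcal E_n(\bar U)+\delta\lesssim\mathcal E_n(U_h^\varepsilon)+\delta.$$

Together with (3.1), this proves Theorem 3.3.

For Theorem 3.4 we use (5.5) and (3.1) on $\mathcal T$ itself, so their constants do not involve $n$. Lemma 5.1 and (5.4) then give $\|\bar u-\bar U\|\lesssim2^{-\kappa n}(\|\bar u-V\|+\operatorname{osc})$. By (3.1), the same bound holds for $\delta\le2^{-\kappa n}\mathcal E_0(V)$. Lemma 5.4 concludes the proof. □

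### 5.3. A Counterexample

Truncation from below destroys superharmonicity, and the optimal control can then imitate a jump.

**Proposition 5.5.** *There is a problem $(P)$ satisfying (2.1) for which, whatever $n$ is, (3.2) does not hold uniformly in $\mathcal T\in\mathbb T$.*

*Proof.* Let $a=0$ and $b=\nu=1$. Choose disjoint balls $B_i$ with small radii $\ell_i\to0$ in a compact set $K\subset\Omega$. Let $T_i$ be an element of a uniform refinement of $\mathcal T_0$ that contains the centre of $B_i$ and has size $h_i\simeq\ell_i^3$. Put $d_i:=\operatorname{dist}(\cdot,T_i)$. Take $0\le\zeta_i\in C_c^\infty(B_i)$ with $\zeta_i=1$ on $\frac12B_i$ and $|D^k\zeta_i|\lesssim\ell_i^{-k}$ for $k\le2$. Define

$$\bar q:=\sum_i\ell_i\zeta_i\,(\ell_ih_i-d_i).$$

Then $-\Delta\bar q=\bar\mu+g$, where $g$ is bounded and $\bar\mu=\sum_i\ell_i\zeta_i\Delta d_i$. Since $d_i$ is convex, $\bar\mu\ge0$. Integration by parts shows that $\bar\mu(\Omega)\lesssim\sum_i\ell_i^d<\infty$. Set

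$$\bar u:=\bar q^+,\qquad\bar y:=S\bar u,\qquad y_d:=\bar y+g,\qquad y_c:=\bar y-\operatorname{dist}(\cdot,K).$$

Then (2.1) holds with $u_s=1$. Also (2.2) holds, so $\bar u$ is optimal. Within $B_i$, the function $\bar u$ equals $\ell_i^2h_i$ on $T_i$ and vanishes at distance $\ell_ih_i$ and beyond.

An element created by the conforming closure lies within a fixed multiple of its own size from a marked element [26]. Hence there is $\mathcal T\in\mathbb T$ that contains $T_i$, has mesh size $\lesssim h_i$, and is as fine as we wish outside the $Ch_i$-neighbourhood of $T_i$. On such a mesh, the function $V:=\ell_i^2h_i\chi_{T_i}+\pi(\bar u\chi_{\Omega\setminus B_i})$ satisfies

$$\|\bar u-V\|^2+\operatorname{osc}^2\lesssim\ell_i^5h_i^{2+d},\qquad\eta_n^2(V)\gtrsim2^{-n}\ell_i^4h_i^{2+d}.$$

Estimate (5.2) does not rely on Assumption 3.1. If (3.2) were true, it would give

$$\mathcal E_n(V)\le\mathcal E_n(\bar U)+C_s\|\bar U-V\|\lesssim_n\|\bar u-V\|+\operatorname{osc}.$$

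This is impossible as $\ell_i\to0$. □

## 6. The Adaptive Algorithm

### 6.1. The Adaptive Loop & $\varepsilon$-Adaptation

As state meshes we use the uniform refinements $\mathcal S_j:=\mathcal T_0^j$, with solution operators $S_j$. On a Lipschitz polygon or polyhedron, $S$ maps $L_2(\Omega)$ into $H^{1+s}(\Omega)$ for some $s\in(\frac12,1]$, see [9]. Interpolation and the inverse estimate $\|W\|_{L_\infty}\lesssim2^{j/2}\|W\|_{H^1}$ therefore give

$$\xi_j:=\|S-S_j\|_{L_2\to L_\infty}\lesssim2^{-j(s-1/2)}\to0.$$

Fix $j_0\ge1$ such that $S_ju_s\ge y_c+\tau/2$ for all $j\ge j_0$, and put

$$\lambda_0(\theta):=\min\{\theta,\sqrt{1-\theta^2}\}/(2C_s).$$

Starting from $\mathcal T_0$, $j=j_0$ and any $\varepsilon>0$, step $k$ of the algorithm consists of the following modules.

**SOLVE.** Solve $(P_h^\varepsilon)$ with control mesh $\mathcal T_k^n$ and state mesh $\mathcal S_j$. If (3.3) holds, accept the solution as $U_k$. Otherwise halve $\varepsilon$ if $\delta_{\rm reg}>\delta_{\rm lin}$, increase $j$ by one if not, and solve again. The accepted values $j_k$ and $\varepsilon_k$ are passed on to the next step.

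**ESTIMATE.** Compute the indicators $\mathcal E_n(U_k,T)$ and $E_k:=\mathcal E_n(U_k)$.

**MARK and REFINE.** Choose a set $\mathcal M_k\subset\mathcal T_k$ of minimal cardinality with $\mathcal E_n(U_k,\mathcal M_k)\ge\theta E_k$. Let $\mathcal T_{k+1}\in\mathbb T$ be the coarsest refinement in which all marked elements are bisected.

The proofs below remain valid if $\delta_{\rm lin}$ is replaced by any computable upper bound that obeys the estimates of the following lemma.

**Lemma 6.1.** *For $j\ge j_0$ we have $\delta_{\rm reg}^2\lesssim\varepsilon^32^{dj}$. Moreover, $\delta_{\rm lin}\to0$ as $j\to\infty$, uniformly in $\varepsilon$ and in the control mesh. If $\Omega$ is convex, $a$ and $b$ are finite and $y_c\in W^{2,\infty}(\Omega)$, then $\delta_{\rm lin}\lesssim j2^{-j}$.*

*Proof.* Let $f_j$ denote $f$ with $S_j$ in place of $S$. By (2.5), $U_h^\varepsilon$ minimises $f_j(U)+\langle\Theta,y_c-S_jU\rangle$ over the admissible discrete controls. Comparison with $u_s$ gives

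$$f_j(U_h^\varepsilon)+\tfrac\tau2\Theta(\Omega)\le f_j(u_s)\lesssim1.$$

Hence $\beta\le\varepsilon^3\Theta(\Omega)/\min_zw_z\lesssim\varepsilon^32^{dj}$. Furthermore $\|e_y\|_{L_\infty}\lesssim\xi_j$, and by duality $\|e_q\|\lesssim\xi_j$. Thus $\delta_{\rm lin}^2\lesssim\xi_j+\|y_c-I_hy_c\|_{L_\infty}\to0$.

For the last claim it suffices to consider large $j$. The functions $SU_h^\varepsilon$ are uniformly Hölder continuous and $y_c<0$ on $\partial\Omega$. So both $SU_h^\varepsilon$ and $Y$ exceed $y_c$ outside a fixed compact set $K\subset\Omega$. For $K\Subset K'\Subset\Omega$, the interior estimate of [24] states that

$$\|(S-S_j)g\|_{L_\infty(K)}\lesssim j\,\|Sg-I_hSg\|_{L_\infty(K')}+\|(S-S_j)g\|.$$

By convexity, the last term is $\lesssim4^{-j}\|g\|$. The constant in the interior $W^{2,p}$-estimate grows linearly in $p$. Choosing $p\simeq j$, we obtain

$$\|(S-S_j)g\|_{L_\infty(K)}\lesssim j^24^{-j}\|g\|_{L_\infty}.$$

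Since $\operatorname{supp}\Theta\subset K$, duality gives $\|e_q\|_{L_1}\lesssim j^24^{-j}$. The function $(y_c-Y-\beta-e_y)^+$ vanishes outside $K$. Hence every term of $\delta_{\rm lin}^2$ is $\lesssim j^24^{-j}$. □

### 6.2. Proof of Theorem 3.5

*Termination.* During one call of SOLVE we have $\mathcal E_n(U_h^\varepsilon)\ge\operatorname{osc}>0$, and $\operatorname{osc}$ is fixed. Whenever $j$ is increased, $\lambda\operatorname{osc}<\sqrt2\,\delta_{\rm lin}$. By Lemma 6.1 this happens finitely often. Whenever $\varepsilon$ is halved, $\lambda\operatorname{osc}<\sqrt2\,\delta_{\rm reg}$. For bounded $j$ this also happens finitely often. The same argument shows that the condition on $\delta$ in Theorem 3.4 can always be met.

*Linear convergence.* We follow the pattern of [7, 4]. Let $\bar U_k$ be the semi-discrete solution on $\mathcal T_k^n$, and put $\bar E_k:=\mathcal E_n(\bar U_k)$. By Lemma 5.4, (3.3) and (5.2), every $\mathcal M\subset\mathcal T_k$ satisfies

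$$|\mathcal E_n(U_k,\mathcal M)-\mathcal E_n(\bar U_k,\mathcal M)|\le\tfrac12\min\{\theta,\sqrt{1-\theta^2}\}\,E_k. \tag{6.1}$$

Therefore $\frac12E_k\le\bar E_k\le\frac32E_k$ and $\mathcal E_n(\bar U_k,\mathcal M_k)\ge\frac\theta3\bar E_k$.

If $T$ is bisected, then so is every $t\in\mathcal T_k^n$ in $T$, and $\bar U_k$ has no jumps on the new faces. The squared indicator of $\bar U_k$ on $T$ thus shrinks at least by the factor $2^{-1/d}$. With (5.2) we obtain

$$\bar E_{k+1}\le\rho_0\bar E_k+C_s\|\bar U_{k+1}-\bar U_k\|,\qquad\rho_0^2:=1-(1-2^{-1/d})\theta^2/9. \tag{6.2}$$

The semi-discrete feasible sets are nested. Strong convexity and (3.2) give

$$\sum_{i\ge k}\|\bar U_{i+1}-\bar U_i\|^2\le\tfrac2\nu\big(f(\bar U_k)-f(\bar u)\big)\lesssim\bar E_k^2.$$

Taking $\ell_2$-norms in (6.2) over finite ranges of indices and passing to the limit, we find $\sum_{i\ge k}\bar E_i^2\le C\bar E_k^2$. These tails therefore contract by the factor $1-1/C$ in each step, which proves $E_{k+i}\lesssim\rho^iE_k$. The bound $\|\bar u-U_k\|\lesssim E_k$ follows from Theorem 3.3.

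*Rate.* Let $c=0$ if $T$ touches $\partial\Omega$, and let $c$ be the mean of $\bar Q_k$ over $\omega_T$ otherwise. By (2.3) and the Sobolev–Poincaré or Sobolev–Friedrichs inequality,

$$\eta_n(\bar U_k,T)\lesssim\|\bar U_k-\Pi(c)\|_{\omega_T}\le\|\bar Q_k-c\|_{\omega_T}\lesssim h_T^\kappa\|\nabla\bar Q_k\|_{L_{4/3}(\omega_T)}.$$

Also $\operatorname{osc}(T)\lesssim h_T\|1+|y_d|\|_T$. Define $p$ by

$$\frac1p=\frac1d+\frac12=\frac\kappa d+\frac34.$$

Hölder's inequality, $\sum_Th_T^d=|\Omega|$ and (2.4) give $\sum_T\mathcal E_n(\bar U_k,T)^p\lesssim1$. In particular $E_k\lesssim1$.

Let $\mathcal M$ consist of the $m$ elements with the largest indicators $\mathcal E_n(\bar U_k,T)$. Stechkin's inequality gives $\mathcal E_n(\bar U_k,\mathcal T_k\setminus\mathcal M)\lesssim m^{-1/d}$. For some $m\lesssim E_k^{-d}$, this quantity is at most $\frac12\sqrt{1-\theta^2}E_k$. By (6.1), $\mathcal M$ then satisfies the marking criterion, so $\#\mathcal M_k\lesssim E_k^{-d}$. The closure estimate of [1, 26] and linear convergence yield

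$$\#\mathcal T_k-\#\mathcal T_0\lesssim\sum_{i<k}\#\mathcal M_i\lesssim\sum_{i<k}E_i^{-d}\lesssim E_k^{-d}.$$

This proves (3.4).

*Optimality.* Suppose that $\bar u$ is not constant. As a $W^{1,1}$-function, it is differentiable in the $L_1$-sense almost everywhere. By Egorov's theorem there is a set $F$ of positive measure on which this differentiability is uniform and $|\nabla\bar u|$ is bounded away from zero. Hence

$$\min_c\|\bar u-c\|_t^2\gtrsim|t|^{1+2/d}$$

for every sufficiently small bisection simplex $t$ with $|t\cap F|>0$. Only finitely many larger simplices with $|t\cap F|>0$ exist, and $\bar u$ is not constant on any of them. So the bound holds for these as well. Summation and Jensen's inequality give

$$\|\bar u-V\|^2\gtrsim|F|^{1+2/d}(\#\mathcal T^n)^{-2/d}.$$

*State mesh and regularisation parameter.* Suppose that (3.3) fails in some step $i\le k$. Then, with the quantities of that rejected solution,

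$$E_k\lesssim\bar E_i\le\mathcal E_n(U_h^\varepsilon)+C_s\delta\lesssim\delta.$$

We apply this at the last increase of $j$. Lemma 6.1 gives $E_k\lesssim j_k2^{-j_k}$, and hence $2^{j_k}\lesssim L_k/E_k$. At the last halving of $\varepsilon$ we similarly obtain $E_k^2\lesssim\varepsilon_k^32^{dj_k}$. If $j$ or $\varepsilon$ was never changed, the corresponding bound follows from $E_k\lesssim1$. Since $\#\mathcal S_j\simeq2^{dj}$, the proof is complete. □

## 7. Conclusion & Outlook

For piecewise constant controls, the question raised in [22] has a positive answer under Assumption 3.1, on mildly graded meshes and with the stopping test (3.3). Up to a data term of second order, the jumps of the discrete control are equivalent to its error, and they drive an adaptive algorithm at the optimal rate. Dirac masses, non-unique multipliers and overlap of the contact set with $\{\bar u=b\}$ are no obstruction. Overlap with $\{\bar u=a\}$ can be one for this estimator, as Proposition 5.5 shows. In that case Lemma 5.1 still gives an upper bound, but we do not know an explicit estimator that is efficient on all meshes.

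We have not determined the smallest admissible $n_0$, and we have not tested the algorithm numerically. Variational and higher order discretisations of the control are not covered. It also remains to prove an optimal bound for the size of adaptively chosen state meshes on non-convex domains.
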